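# Multi-Agent Path Finding within an Additive Constant of the Optimal Makespan at Low Local Density

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Agent Path Finding (MAPF), every plan takes at least $d$ steps, where $d$ is the largest start-goal distance. Published polynomial-time guarantees for grids at constant agent density exceed this bound by a constant factor. We show that at low local density the loss is only an *additive* constant, even in the worst case.

On a 2D grid whose sides exceed a constant, makespan $d+O(1)$ can be achieved in deterministic polynomial time whenever the starts and the goals have local density at most a fixed $\rho<1/8$, measured at a fixed scale. When all trips have equal length, the density threshold for such a bound is exactly $1/4$. If the starts, and likewise the goals, are at distance at least $21$ from one another and from the boundary, a greedy algorithm achieves $d+16$. Deciding whether $d$ itself is achievable remains NP-hard.

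For sufficiently separated starts and goals, the bound $d+O(1)$ extends to every unbounded periodic map in two or more dimensions. As a consequence, any $n$ agents on a cubic grid of fixed dimension $k\ge2$ and side at least $3$ can be routed in $d+O(n^{1/k})$ steps, which is tight.

---

This paper studies the makespan of multi-agent path finding (Stern et al., 2019) on grids and on maps with a repeating obstacle pattern. Let $d$ be the largest distance between an agent's start and its goal. The excess of the makespan over $d$ is the price the agents pay for sharing the map, and minimizing it is NP-hard. On grids, polynomial-time algorithms achieve makespan $O(d)$ with a large constant (Demaine et al., 2019; Yu, 2018).

Guo and Yu (2024) lowered the factor to at most $1.5+o(1)$ for random 2D instances of density up to $1/2$, by simulating three rounds of row and column shuffles. They asked whether densities such as $1/9$ allow further gains, and suggested that the rounds might be merged.

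We show that at such densities the multiplicative loss disappears, and that randomness is not needed. The delay is bounded independently of the number of agents, the size of the map, and the pairing of starts with goals.

We use two notions of sparsity. An instance is *$L$-separated* if its starts are at distance at least $L$ from one another and from the boundary, and so are its goals. It is *$(\rho,r)$-balanced* if its starts can be smeared over distance $r\ge1$ to a density of at most $\rho$, and so can its goals. Our results, summarized in Table 1, are as follows. All algorithms are deterministic and run in polynomial time.

- On a 2D grid, every $21$-separated instance can be solved with makespan at most $d+16$. For every $L$, it is NP-hard to decide whether an $L$-separated instance can be solved with makespan $d$.
- For $\rho<1/8$, on a 2D grid whose sides exceed a constant depending on $\rho$, every $(\rho,r)$-balanced instance can be solved with makespan $d+O_\rho(r)$. This covers density $1/9$.
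- If all trips have length at least $d-r$, the same holds for every $\rho<1/4$. For every $\rho>1/4$, some balanced instances with constant $r$ and equal trip lengths need $(1+\Omega(1))d$ steps.
- For every unbounded periodic map of rank at least $2$, there is an $L$ such that every $L$-separated instance can be solved with makespan at most $d+L$. In the same plan, each agent travels at most $L$ more than its own shortest distance.
- On a $k$-dimensional cubic grid of side at least $3$, with $k\ge2$ fixed, any instance with $n$ agents can be solved with makespan $d+O(n^{1/k})$. The additive term is tight.

| Map | Starts and goals | Makespan | Result |
|---|---|---|---|
| 2D grid | $21$-separated | $d+16$ | Theorem 2.1 |
| 2D grid† | $(\rho,r)$-balanced, $\rho<1/8$ | $d+O_\rho(r)$ | Theorem 3.1 |
| 2D grid† | $(\rho,r)$-balanced, $\rho<1/4$, all trips $\ge d-r$ | $d+O_\rho(r)$ | Theorem 3.2 |
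| Unbounded periodic map, rank $\ge2$ | $L$-separated, $L$ depending on the map | $d+L$ | Theorem 4.1 |
| $k$D grid† | $(\rho_k,r)$-balanced, for some $\rho_k>0$ | $d+O_k(r)$ | Corollary 4.1 |
| $k$D cube, side $\ge3$ | arbitrary | $d+O_k(n^{1/k})$ | Corollary 4.2 |

*Table 1: Worst-case upper bounds. † All sides must exceed a constant depending on $\rho$ or $k$.*

Agents whose trips have length $d$ turn out to be easy to route. The difficulty lies with agents that have time to spare, since they must spend it somewhere. In 2D, we let each agent divide its spare time between the two ends of its trip. The key step shows, by linear programming duality and a maximal inequality for medians, that some fractional division concentrates traffic by a factor of at most two. Rounding and bipartite edge coloring then give a collision-free plan in which horizontal and vertical traffic move simultaneously.

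**Related work.** Demaine et al. (2019) proved NP-hardness and the $O(d)$ bound on 2D grids, and Yu (2018) proved that bound in every fixed dimension. We use it for short moves at the two ends of a plan. Eiben et al. (2023) showed hardness for constant makespan. Fekete et al. (2024) studied densely packed polyominoes, and McManamon and Yu (2026) bounded the worst-case makespan on other graph families.

The closest additive results concern packet routing on meshes, where vertices have buffers. Leighton et al. (1995) route every permutation of the $m\times m$ mesh in $2m-2$ steps with constant buffers. That bound is the diameter, however short the trips are. Rajasekaran and Tsantilas (1992) route in $O(d)$ steps with high probability. Cheung and Lau (1992) use $d+O(d/f)$ steps with buffers of size $O(f)$, so constant buffers again cost a constant factor. We know of no earlier worst-case $d+O(1)$ bound for MAPF at positive density.

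Several ingredients are borrowed. Alternating one-way streets form the Manhattan street network (Maxemchuk, 1987). Crossing streams that avoid each other by timing appear in Biham et al. (1992) and Lin et al. (2021). Our use of edge coloring follows the Rubik Table algorithm (Szegedy & Yu, 2023). Random intermediate destinations are due to Valiant and Brebner (1981), and Nesson and Johnsson (1995) chose them within the bounding box of a trip. Quantile maximal functions are a standard tool of harmonic analysis (Strömberg, 1979). Motion in a periodic graph is described through finitely many cycle velocities in Fritz (2013).

**Organization.** Sec. 1 gives the model and three tools. Sec. 2 introduces a system of one-way rings and proves the $d+16$ bound. Sec. 3 treats densities below $1/8$ and $1/4$. Sec. 4 generalizes to periodic maps and higher dimensions. Sec. 5 proves the lower bounds, and Sec. 6 concludes.

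## 1. Preliminaries

### 1.1 Multi-Agent Path Finding on Graphs

A *configuration* places $n$ labeled agents on distinct vertices of a graph $\mathcal G=(V,E)$. In one step, each agent waits or moves along an edge. No two agents may occupy the same vertex or exchange positions across an edge. An *instance* consists of a start configuration $S$ and a goal configuration $G$. A *plan* is a sequence of steps from $S$ to $G$, and its *makespan* is the number of steps. Plans are reversible.

We write $d_i$ for the distance from the start of agent $i$ to its goal, and $d=\max_i d_i$. A *grid* is a finite box in $\mathbb Z^k$, $k\ge 2$, with nearest-neighbor edges. The dimension is fixed, and running times on grids are measured in $|V|$.

A configuration is **$L$-separated** if its agents are at distance at least $L$ from one another and, on a grid, from the boundary. It is **$(\rho,r)$-balanced**, for $r\ge1$, if every agent can distribute one unit of mass over the vertices within distance $r$ so that no vertex receives more than $\rho$. An instance has either property if both $S$ and $G$ do. For example, if a grid is tiled by $3\times3$ cells with at most one agent each, the configuration is $(1/9,4)$-balanced.

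Given a $(\rho,r)$-balanced configuration and any partition of $V$, integrality of network flows assigns each agent to a part within distance $r$ so that each part $B$ receives at most $\lceil\rho|B|\rceil$ agents.

**Theorem 1.1 (Constant Stretch; Demaine et al., 2019; Yu, 2018).** *On a fully occupied grid with all sides at least $3$, a plan of makespan $O(d)$ can be computed in polynomial time.*

To apply this to a partly occupied grid, we must also match up the empty vertices.

**Lemma 1.1 (Local Moves).** *On a grid with all sides at least $3$, let $S$ be $(1/4,r)$-balanced. Let $S'$ be a configuration in which each agent is within distance $r$ of its position in $S$. Then a plan from $S$ to $S'$ of makespan $O(r)$ can be computed in polynomial time.*

*Proof.* Cut the grid into boxes whose sides either lie between $Cr$ and $2Cr$ or span a shorter side of the grid. The configuration $S'$ is $(1/4,2r)$-balanced. So, for a large constant $C$, every box is at least half empty in $S'$. Also, at most half of its vertices are within distance $r$ of another box.

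Let $A$ be a union of boxes. The number of empty vertices of $S$ in $A$ exceeds that of $S'$ by at most the number of agents entering $A$. These agents start within distance $r$ of $A$, in boxes touching $A$. Hence they are no more numerous than the empty vertices of $S'$ in those boxes.

By Hall's theorem, the empty vertices of $S$ can be matched to those of $S'$ in the same or touching boxes. Treat each matched pair as a virtual agent and apply Theorem 1.1. ∎

### 1.2 Choosing Routes under Load Constraints

Suppose each agent has a finite list of *options*, each a multiset of at most $\Delta$ *resources*. A *fractional choice* gives each agent a probability distribution on its options. The *load* of a resource is its expected number of uses. Given nonnegative prices $f$ on the resources, the price of an option is the total price of its resources.

The first part of the next lemma is duality. The second is the rounding method of Beck and Fiala (1981), in the form used by Karp et al. (1987).

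**Lemma 1.2 (Pricing and Rounding).**

*(a) Suppose that, for all prices $f$, the agents' cheapest options have total price at most $C\sum f$. Then some fractional choice has all loads at most $C$.*

*(b) Given such a fractional choice, one option per agent can be selected so that all loads are at most $C+\Delta$.*

*Both choices can be computed in time polynomial in the total size of the lists.*

*Proof.* Part (a) is duality for the linear program that minimizes the maximum load.

For (b), let $F$ be the set of options with weight strictly between $0$ and $1$, and suppose they belong to $n'$ agents. Declare a resource *safe*, permanently, once raising all weights in $F$ to $1$ would add at most $\Delta$ to its load. The total addition over all resources is at most $\Delta(|F|-n')$. So while $F\ne\emptyset$, fewer than $|F|-n'$ resources are unsafe.

Some nonzero change of the weights in $F$ therefore preserves every agent's total and every unsafe load. Follow it until another weight becomes integral, and repeat. A resource still has its original load when it becomes safe, and gains at most $\Delta$ afterward. ∎

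The following inequality will verify the hypothesis of (a). Let $T$ be a permutation of a set $\Omega$, let $f:\Omega\to[0,\infty)$ have finite support, and let $h\ge1$ be an integer. Define
$$f^*(\xi)=\max_{N\ge1}\Big(\text{the }\lceil N/h\rceil\text{-th largest of } f(\xi),f(T\xi),\dots,f(T^{N-1}\xi)\Big).$$

**Lemma 1.3 (Quantile Maximal Inequality).** *We have $f\le f^*$. For all $\xi$ and $N$, fewer than $N/h$ of the values $f(\xi),\dots,f(T^{N-1}\xi)$ exceed $f^*(\xi)$. Moreover, $f^*$ has finite support and $\sum f^*\le h\sum f$.*

*Proof.* The first two claims follow from the definition. For $\lambda\ge0$, put $A=\{f>\lambda\}$ and $A^*=\{f^*>\lambda\}$. It suffices to prove $|A^*|\le h|A|$ on each orbit of $T$ and to integrate over $\lambda$.

Write the orbit as a two-sided sequence, which is periodic if the orbit is finite. Every index in $A^*$ begins a window in which at least a $1/h$ fraction of the indices lie in $A$. Any finite set of indices in $A^*$ can be covered by disjoint such windows, by repeatedly taking the window of the leftmost uncovered index. Its size is thus at most $h$ times the number of indices of $A$ in these windows.

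This proves the claim on an infinite orbit. On a finite orbit the windows can be taken of bounded length. Apply the bound to $R$ consecutive periods, divide by $R$, and let $R\to\infty$. ∎

## 2. Solving Separated MAPF Leveraging One-Way Rings

### 2.1 Rings and Slots

Consider the grid $0\le x<m_1$, $0\le y<m_2$. Orient odd rows and odd columns in the increasing direction, and even ones in the decreasing direction.

For even $Y$ and even $\ell$, the *horizontal ring* $Y$ of width $\ell$ consists of the vertices of rows $Y-1$ and $Y$ with $0\le x<\ell$. We give them positions modulo $2\ell$:
$$(x,Y-1)\text{ has position }x,\qquad (x,Y)\text{ has position }-1-x.$$
The step from position $\phi$ to $\phi+1$ always follows the orientation, including at both ends of the ring. The *vertical ring* $X$ is defined by exchanging the coordinates. On either kind of ring, $x+y\equiv\phi+1\pmod 2$.

A *slot* $\sigma$ of a ring is a moving place that has position $\sigma+t$ at time $t$. Horizontal rings carry only even slots, and vertical rings only odd slots. We represent slots by integers, with $\sigma$ and $\sigma+2\ell$ denoting the same slot. A maneuver *at time $t$* occupies the step from $t$ to $t+1$.

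**Lemma 2.1 (Changing Slots).**

*(a) (U-turn.) Let $\sigma\equiv\sigma'\pmod4$ be slots of one ring. An agent can pass from $\sigma$ to $\sigma'$ at time $-(\sigma+\sigma')/2-1$, by a move that follows the orientation.*

*(b) (Turn.) Suppose the horizontal ring $Y$ and the vertical ring $X$ both contain the square $\{X-1,X\}\times\{Y-1,Y\}$. Let $\epsilon,\eta\in\{\pm1\}$, and put $\kappa=1$ if $\epsilon=\eta$ and $\kappa=0$ otherwise. By waiting at time $\epsilon X-\kappa-\sigma$, an agent passes from the horizontal slot $\sigma$ to the vertical slot $\sigma-\epsilon X+\eta Y-1$.*

*Proof.* (a) At the stated time $t$, the agent has the odd position $\phi=(\sigma-\sigma')/2-1$. On a horizontal ring, this is a lower vertex in an odd column or an upper vertex in an even column. In both cases the orientation leads across the ring, to position $-1-\phi=\sigma'+t+1$. Vertical rings are symmetric.

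(b) For $(\epsilon,\eta)=(+,+),(+,-),(-,+),(-,-)$, the horizontal position $\epsilon X-\kappa$ is, respectively, the vertex
$$(X-1,Y-1),\quad (X,Y-1),\quad (X-1,Y),\quad (X,Y).$$
In each case its vertical position is $\eta Y-\kappa$. Subtracting the time $\epsilon X-\kappa-\sigma+1$ gives the stated slot. ∎

**Lemma 2.2 (Collision Freedom).** *Take a family of rings, possibly translated by vectors with even coordinates. Suppose its horizontal rings are pairwise disjoint, and so are its vertical rings. If agents ride slots, change slots only as in Lemma 2.1, and no slot is used by two agents, then there are no collisions.*

*Proof.* At time $t$, horizontal slots have $x+y+t$ odd and vertical slots have $x+y+t$ even. Hence distinct slots occupy distinct vertices. Every move follows the orientation, so no two agents exchange positions. ∎

### 2.2 A Greedy Algorithm

Each agent will use four slots. It first rides away from its goal along its starting row and makes a U-turn. It then rides to its goal column and turns. Finally, it overshoots its goal and makes a second U-turn. The only choice is how to divide its spare time between the two detours.

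**Theorem 2.1 (Separated MAPF, Upper Bound).** *For every $21$-separated instance on a 2D grid, a plan of makespan at most $d+16$ can be computed in $O(|V|+nd)$ time.*

*Proof.* Use all rings that fit in the grid, with the largest possible even widths. For each agent, round the coordinates of its start and goal up to even numbers $(X_0,Y_0)$ and $(X_1,Y_1)$. Write
$$X_1-X_0=\epsilon a,\qquad Y_1-Y_0=\eta b,\qquad a,b\ge0,\quad \epsilon,\eta\in\{\pm1\}.$$
The number $a+b$ is even and at most $d+2$. Let $D\le d+4$ be the least multiple of $4$ that is at least $a+b$ for every agent. For each agent, write $D-a-b=4s+\omega$ with $\omega\in\{0,2\}$, and put $H=D+9-\omega$.

*Routes.* The agent uses the horizontal ring $Y_0$ and the vertical ring $X_1$. For a choice of $w\in\{0,\dots,s\}$, its slots are, in order,
$$\sigma_0=-\epsilon X_0,\qquad \sigma_1=\epsilon X_0-4(w+1),$$
$$\tau_1=\eta Y_1-H+4(s-w+1),\qquad \tau_0=-\eta Y_1-H.$$
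We have $\sigma_0\equiv\sigma_1$ and $\tau_0\equiv\tau_1\pmod 4$, and $\tau_1=\sigma_1-\epsilon X_1+\eta Y_0-1$. By Lemma 2.1, the three changes take place at the times
$$2w+1\;<\;a+4w+4-\kappa\;<\;D+6-\omega-2(s-w).$$

At time $0$, slot $\sigma_0$ is within distance $2$ of the start. At time $D+7$, slot $\tau_0$ has position $-\eta Y_1-2+\omega$, which is within distance $3$ of the goal. By separation, all agents can make these two short walks in parallel. The makespan is $2+(D+7)+3\le d+16$.

*Choosing $w$.* Call $\pm X_0$ and $\pm Y_1-H$ the agent's *anchors* on its two rings. Regard the anchors on each ring as a periodic set of integers. Separation implies that they are at least $18$ apart. Each anchor accounts for one slot of its agent: $\sigma_0$ and $\tau_0$ are themselves anchors, while $\sigma_1$ and $\tau_1$ belong to the other two.

Reserve $\sigma_0$ and $\tau_0$ for all agents. Then process the agents in nondecreasing order of $s$. When an agent is processed, every horizontal slot already taken lies between $0$ and $4(s+1)$ below its anchor. So if it equals a candidate for $\sigma_1$, its anchor is within $4(s+1)$ of $\epsilon X_0$ and differs from $\epsilon X_0$. The number of values of $w$ excluded in this way is at most
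$$2\cdot\frac{4(s+1)}{18}<\frac{s+1}{2}.$$
The same bound holds for $\tau_1$. Some $w$ therefore leaves both slots free, and Lemma 2.2 applies.

With a table of taken slots, each agent needs $O(d+1)$ time. ∎

## 3. Solving MAPF below One-Eighth and One-Quarter Agent Densities

To support higher densities, we group slots into bundles, balance the load on the bundles, and only then assign individual slots. Throughout this section, the instance is $(\rho,r)$-balanced and $K$ is a large multiple of $8$ depending only on $\rho$. We assume $m_1,m_2\ge3K^2$.

Put $M_j=\lfloor m_j/K\rfloor-1$. Divide $[0,KM_1)\times[0,KM_2)$ into $K\times K$ *blocks*. Block $(p,q)$ has center $(Kp,Kq)$, so that $p,q\in\mathbb Z+\frac12$.

Since $m_j-KM_j<2K\le M_j$, the whole grid can be divided into $M_1\times M_2$ rectangles with sides $K$ or $K+1$. Each rectangle is within distance $O(K)$ of the corresponding block. By flow integrality, we can give each agent a start block $(p,q)$ and a goal block $(p',q')$ within distance $r+O(K)$ of its start and goal. Each block receives at most
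$$Q=\lceil\rho(K+1)^2\rceil$$
starts and at most $Q$ goals.

Write $p'-p=\epsilon a$ and $q'-q=\eta b$, with $a,b\ge0$ and $\epsilon,\eta\in\{\pm1\}$. Let $D$ be the largest value of $a+b$, and call $s=D-a-b$ the agent's *slack*. Then
$$KD\le d+2r+O(K). \tag{1}$$

### 3.1 Below One-Eighth Density: Dividing the Slack

Each row of blocks has $2M_1$ *horizontal bundles*, indexed by $\mathbb Z+\frac12$ modulo $2M_1$. Each column of blocks has $2M_2$ *vertical bundles*, indexed in the same way modulo $2M_2$. An agent uses horizontal bundles of row $q$ and vertical bundles of column $p'$. Its option $w\in\{0,\dots,s\}$ consists of
$$\beta_0=-\epsilon p,\quad \beta_1=\epsilon p-w,\quad \gamma_1=\eta q'-D+(s-w),\quad \gamma_0=-\eta q'-D. \tag{2}$$
We call $\beta_1$ and $\gamma_1$ the *main* bundles.

**Lemma 3.1 (Load on Bundles).** *Some fractional choice among the options (2) has load at most $2Q$ on every bundle.*

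*Proof.* Let $f$ be prices on the bundles. Form $f^*$ with $h=2$, where $T$ decreases horizontal indices by one and increases vertical indices by one.

Fix an agent. By Lemma 1.3, fewer than half of its $s+1$ options have $f(\beta_1)>f^*(\epsilon p)$. Likewise, fewer than half have $f(\gamma_1)>f^*(\eta q'-D)$. Some option has neither property. Since $f\le f^*$, its price is at most
$$f^*(p)+f^*(-p)+f^*(q'-D)+f^*(-q'-D).$$
The first two terms refer to row $q$, and the last two to column $p'$.

Every horizontal bundle has the form $\pm p$ for exactly one block and sign. Every vertical bundle has the form $\pm q'-D$ for exactly one block and sign. Summing over the agents thus gives at most $Q\sum f^*\le2Q\sum f$. Lemma 1.2(a) completes the proof. ∎

Next we realize the bundles on the grid, in $K$ *layers* $(j,e)$ with $j\in\{0,2,\dots,K-2\}$ and $e\in\{0,2\}$. Layer $(j,e)$ uses the horizontal rings $Kq$ of width $KM_1$ and the vertical rings $Kp$ of width $KM_2$, all translated by $(j,j)$. These rings fit in the grid, and parallel rings with different $j$ are disjoint.

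The *colors* of the layer are the $K/4$ integers $z\in[-K/2,K/2)$ with $z\equiv e\pmod4$. In this layer, the slot of color $z$ is
$$K\beta+z\ \text{ for a horizontal bundle }\beta,\qquad K\gamma+z-1\ \text{ for a vertical bundle }\gamma.$$
Different triples of bundle, layer and color give different slots. Within a layer, the slots of one ring are congruent modulo $4$.

**Lemma 3.2 (From Bundles to Slots).** *Suppose every option consists of a main horizontal bundle, a main vertical bundle, and at most two other bundles. Suppose a fractional choice has all loads at most $K^2/4-4K$. Then, in polynomial time, each agent can be given an option, a layer, and a slot in that layer for each bundle of the option. No slot is given twice, and each agent's two main slots have the same color.*

*Proof.* Split every option evenly among the $K$ layers, and regard the pairs (bundle, layer) as resources. Their loads are at most $K/4-4$. Lemma 1.2(b) selects an option and a layer for each agent, with all loads at most $K/4$.

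In each layer, form a bipartite multigraph with one edge per agent, joining its two main bundles. The maximum degree is at most $K/4$, so König's theorem gives a proper edge coloring with the colors of the layer. This assigns the main slots. The load bound leaves enough unused colors in each bundle for its other uses. ∎

**Theorem 3.1 (Arbitrary Trips, Density below $1/8$).** *For every $\rho<1/8$ there is a constant $C_\rho$ with the following property. For every $(\rho,r)$-balanced instance on a 2D grid with sides at least $C_\rho$, a plan of makespan at most $d+C_\rho r$ can be computed in polynomial time.*

*Proof.* Since $\rho<1/8$, we can choose $K$ so that $2Q\le K^2/4-4K$. Apply Lemmas 3.1 and 3.2.

Consider an agent with option $w$. Let $z$ be the color of its main slots, and let $z_0$ and $z_1$ be its colors in $\beta_0$ and $\gamma_0$. Equation (2) gives $\gamma_1=\beta_1-\epsilon p'+\eta q$. Hence Lemma 2.1(b), with $X=Kp'$ and $Y=Kq$, connects its two main slots. The first U-turn, the turn, and the second U-turn take place at the times
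$$t_1=\frac{Kw-z_0-z}{2}-1,\qquad t_2=K(a+w)-z-\kappa,\qquad t_3=KD-\frac{K(s-w)+z+z_1}{2}.$$

If $w=0$, the agent omits $\beta_0$ and the first U-turn. If $w=s$, it omits $\gamma_0$ and the second U-turn. Two colors differ by less than $K$, so the remaining maneuvers occur in the right order:
$$t_2-t_1=Ka+\frac{Kw+z_0-z}{2}+1-\kappa>0\qquad\text{if }w\ge1,$$
$$t_3-t_2=Kb+\frac{K(s-w)+z-z_1}{2}+\kappa>0\qquad\text{if }w<s.$$
All of them lie in $[-K,KD+K)$. Run the rings from time $-K$ to time $KD+K$. By Lemma 2.2, there are no collisions.

The agent's first bundle is $\pm p$, so it begins within distance $O(K)$ of its start block. Its last bundle is $\pm q'-D$, so it ends within distance $O(K)$ of its goal block. Lemma 1.1 connects $S$ to the first configuration, and the last configuration to $G$, in $O(r+K)$ steps. By (1), the makespan is $d+O(r+K)$. ∎

### 3.2 Below One-Quarter Density: Trips of Nearly Equal Length

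When no agent has much slack, the U-turns and the factor $2$ of Lemma 3.1 can be avoided.

**Theorem 3.2 (Nearly Equal Trips, Density below $1/4$).** *The conclusion of Theorem 3.1 holds for every $\rho<1/4$ if, in addition, $d_i\ge d-r$ for all agents.*

*Proof.* The largest slack $s_0$ now satisfies $Ks_0=O(r+K)$. Put $W=K(s_0+1)$. Give each agent the options $w\in\{0,\dots,W-1\}$, consisting only of the bundles $\beta_1$ and $\gamma_1$ in (2). Give each option weight $1/W$.

For each value of $w$, at most $Q$ agents use a given horizontal bundle, so its load is at most $Q$. For each of the $W+s_0$ possible values of $s-w$, at most $Q$ agents use a given vertical bundle. Its load is therefore at most $Q(1+1/K)$. Since $\rho<1/4$, this is at most $K^2/4-4K$ for large $K$, and Lemma 3.2 applies.

Run the rings from time $-K$ to time $K(D+W)$. Each agent turns once, at time $K(a+w)-z-\kappa$. It begins within distance $O(KW)$ of its start block and ends within distance $O(KW)$ of its goal block. Since $KW=O_\rho(r)$, Lemma 1.1 and (1) finish the proof. ∎

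Proposition 5.1 will show that $1/4$ cannot be increased.

## 4. Generalization to Periodic Maps and Higher Dimensions

A *periodic map of rank $k$* is a connected graph of bounded degree on $U\times\mathbb Z^k$, with $U$ finite, whose edge set is invariant under translations of $\mathbb Z^k$. We call the second coordinate of a vertex its *cell*. Examples include the triangular and hexagonal lattices, and $\mathbb Z^k$ with any periodic obstacle pattern that leaves it connected. The map is fixed, and running times are polynomial in $d$ and the input length.

### 4.1 Spreading Itineraries over Space-Time Lines

Fix velocities $v_1,\dots,v_J\in\mathbb Z^k$ and a horizon $D$. Suppose each agent has a start $x\in\mathbb Z^k$ and a goal $y=x+\sum_j a_jv_j$. Here the $a_j$ are nonnegative integers that depend on the agent and have sum at most $D$.

A choice of integers $0\le z_j\le a_j$ defines an *itinerary* with $2J+1$ legs:

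1. For $j=1,\dots,J$, move at velocity $v_j$ for $z_j$ time units.
2. Rest for $D-\sum_j a_j$ time units.
3. For $j=1,\dots,J$, move at velocity $v_j$ for $a_j-z_j$ time units.

Each leg, even an empty one, determines a line in space-time with that leg's velocity. Two agents *share a line* if, for some leg number, their legs determine the same line.

**Lemma 4.1 (Bounded Load on Lines).** *If the starts are distinct and the goals are distinct, itineraries can be chosen in polynomial time so that, for each leg number, every line is used by at most $C_J$ agents. The constant $C_J$ depends only on $J$.*

*Proof.* Put $v_{J+1}=0$. For $j\le J+1$, label the line of leg $j$ by its position at time $0$:
$$x+\sum_{i<j}z_i(v_i-v_j).$$
For $j\le J$, label the line of leg $J+1+j$ by its position at time $D$:
$$y+\sum_{j<i\le J}(a_i-z_i)(v_j-v_i).$$

Choose the $z_i$ independently and uniformly. Every label then has the form $\xi+\sum_{i=1}^m\zeta_iu_i$, with $m\le J$ and $\xi\in\{x,y\}$. The vectors $u_i$ depend only on the leg number. The $\zeta_i$ are independent and uniform on integer intervals beginning at $0$.

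The resources are the pairs (leg number, label). Fix prices, and let $f_0$ be their restriction to one leg number. Put $h=J(2J+1)$ and define $f_i=f_{i-1}^*$, with $T$ the translation by $u_i$. By Lemma 1.3, the inequality
$$f_{i-1}\Big(\xi+\sum_{l\ge i}\zeta_lu_l\Big)\le f_i\Big(\xi+\sum_{l>i}\zeta_lu_l\Big)$$
fails with probability less than $1/h$.

An agent has at most $h$ such inequalities over all its legs, so some itinerary satisfies them all. In that itinerary, each leg costs at most the corresponding $f_m(\xi)$. For a fixed leg number, the points $\xi$ of different agents are distinct. The total price of that leg is therefore at most $\sum f_m\le h^J\sum f_0$.

Each agent has at most $(D+1)^J$ options. Lemma 1.2 gives the claim with $C_J=h^J+2J+1$. ∎

**Remark.** Take the velocities to be the $2k$ unit steps. Lemma 4.1 then shows that any instance on any grid, even a fully occupied one, can be routed along shortest paths in $d$ steps if vertices and edges may be shared by $O_k(1)$ agents.

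### 4.2 From Itineraries to Collision-Free Plans

**Theorem 4.1 (Separated MAPF on Periodic Maps).** *For every periodic map of rank $k\ge2$ there is a constant $L$ with the following property. For every $L$-separated instance, one can compute in polynomial time a plan of makespan at most $d+L$ in which agent $i$ traverses at most $d_i+L$ edges.*

*Proof.* All constants depend only on the map. We use two scales $R$ and $N=AR$. The integers $A$, $R$ and $L$ are chosen sufficiently large, in this order.

*Velocities.* Consider the walks of length between $1$ and $|U|$ from a vertex to one of its translates. Up to translation, there are finitely many, say $c_1,\dots,c_J$. Let $\Lambda=|U|!$ and $K=\Lambda N$. Let $v_j$ be the cell displacement obtained by repeating $c_j$ for $\Lambda$ steps.

Every walk with at least $|U|$ edges contains a translate of some $c_j$. Repeatedly cutting these out of a shortest path of agent $i$ leaves fewer than $|U|$ edges. If $c_j$ is cut out $n_j$ times, put $a_j=\lfloor n_j|c_j|/K\rfloor$. Then $K\sum_j a_j\le d_i$, and the agent's cell displacement is $N\sum_j a_jv_j+O(N)$.

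Let $x$ be its start cell divided by $N$ and rounded down, and let $y=x+\sum_j a_jv_j$. For large $L$, the points $x$ are distinct, and so are the points $y$. Apply Lemma 4.1 with $D=\lfloor d/K\rfloor$. Color the agents greedily so that agents sharing a line have different colors. At most $(2J+1)C_J$ colors are needed, independently of $R$.

*Motion patterns.* One time unit of an itinerary becomes a *period* of $K$ steps. Between consecutive legs, insert one extra period for a transfer. This delays leg $j$ of every agent by $j-1$ periods, so it does not change which agents share a line.

For each color and leg, choose a *base* vertex $(u,o)$. Here $u$ is the initial $U$-coordinate of that leg's walk, and is arbitrary for the resting leg. For each color and transfer, choose a *stop* vertex $(u,o)$ with $u$ arbitrary. All offsets $o$ are independent and uniform in $\{0,\dots,R-1\}^k$.

Connect bases and stops by shortest paths chosen in a translation-invariant way. Their lengths are at most some $\tau=O(R)$, and $2\tau<K$ for large $A$. Each color has two kinds of one-period patterns:

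- *Ride $j$* starts at base $j$ and repeats the leg's walk for $K$ steps. For the resting leg, it stays at the base.
- *Transfer $j$* walks at once from base $j$ to stop $j$ and waits there. It leaves just in time to reach base $j+1$ at the end of the period.

An agent whose itinerary is at $\xi$ at the beginning of a period follows its pattern translated by $N\xi$. Consecutive patterns join up.

*Collisions.* It suffices to keep every two agents at distance more than $1$ at all times. There are three cases.

First, suppose two agents follow the same pattern in the same period. They have the same color, so they share no line and their points $\xi$ differ. Their positions differ by a nonzero vector of $N\mathbb Z^k$, so they are far apart.

Second, suppose they follow different patterns whose positions at the given step depend on a common offset. A ride depends only on its base. A transfer depends on its stop, on its first base during the first $\tau$ steps, and on its second base during the last $\tau$ steps. Thus the agents have the same color, and only two situations are possible:

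- They follow transfer $j$ and ride $j$, during the first $\tau$ steps.
- They follow transfer $j$ and ride $j+1$, during the last $\tau$ steps.

In either situation, both agents are within distance $\tau$ of translates of the same base by vectors of $N\mathbb Z^k$. These translates differ, since otherwise the agents would share the line of that ride. For large $A$, the agents are again far apart.

Third, suppose the two positions depend on disjoint sets of offsets, so that they are independent. At a given step, a pattern occupies any specified vertex modulo $N\mathbb Z^k$ with probability $O(R^{-k})$. This is clear when its position depends on one offset. When it depends on two, each of the at most $(2R)^k$ possible differences between them admits at most one suitable pair, out of $R^{2k}$ pairs in total.

Take a union bound over the $K+1$ times in a period and the constant number of pattern pairs. The probability that two such independent positions ever come within distance $1$ modulo $N\mathbb Z^k$ is $O(KR^{-k})$. Since $k\ge2$, this is $O(A/R)$. For large $R$, some choice of offsets avoids all these events. The choice depends only on the map and can be built into the algorithm.

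*The two ends.* Each agent walks $O(N)$ steps from its start to its first base, and $O(N)$ steps from its last base to its goal. For large $L$, separation allows these walks to run in parallel. The makespan is at most $K(D+2J)+O(N)\le d+L$. Agent $i$ traverses at most $K\sum_j a_j+O(N)\le d_i+L$ edges. ∎

### 4.3 Supporting Finite Grids and Arbitrary Instances

**Corollary 4.1 (Balanced MAPF in $k$D).** *For every $k\ge2$ there are constants $\rho_k>0$ and $C_k$ with the following property. For every $(\rho_k,r)$-balanced instance on a $k$-dimensional grid with sides at least $C_k$, a plan of makespan at most $d+C_kr$ can be computed in polynomial time.*

*Proof.* Apply Theorem 4.1 to $\mathbb Z^k$. The walks $c_j$ are the unit steps, and a shortest path uses only one direction on each axis. Every agent therefore stays within $O(N)$ of the bounding box of its start and goal. After enlarging $L$, the theorem holds for $L$-separated instances on finite grids.

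Divide the grid into boxes with sides between $3L$ and $6L$, and put $\rho_k=(6L)^{-k}$. Flow integrality assigns the starts to distinct boxes within distance $r$, and likewise the goals. The box centers are $L$-separated. Use Lemma 1.1 to move to and from the centers. ∎

**Corollary 4.2 (Arbitrary MAPF on Cubic Grids).** *For every instance with $n$ agents on a $k$-dimensional $m\times\dots\times m$ grid, $k\ge2$ and $m\ge3$, a plan of makespan $d+O_k(n^{1/k})$ can be computed in polynomial time.*

*Proof.* Put $\ell=\lceil(n/\rho_k)^{1/k}\rceil$. If $m\ge\max(\ell,C_k)$, each agent can spread its mass uniformly over a cube of side $\ell$ containing it. The instance is then $(\rho_k,k\ell)$-balanced, and Corollary 4.1 applies. Otherwise $m=O_k(n^{1/k})$. Fill the grid with virtual agents and apply Theorem 1.1. ∎

## 5. Lower Bounds

We first show that a restriction on density is necessary.

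**Proposition 5.1 (Linear Delay above Density $1/(2k)$).** *For every $k\ge2$ and $\rho>1/(2k)$, there are constants $r$ and $c>0$ with the following property. There are $(\rho,r)$-balanced instances on $k$-dimensional grids, with $d$ arbitrarily large and all $d_i=d$, for which every plan has makespan at least $(1+c)d$. Moreover, the additive term in Corollary 4.2 is tight up to a constant factor.*

*Proof.* Choose a periodic set $P\subseteq\mathbb Z^k$ of density $\rho'$, with $1/(2k)<\rho'\le\rho$. Let $B$ be a cube whose side $\ell$ is a multiple of the period. For each $z\in P\cap B$ and each of the $2k$ unit vectors $e$, send an agent from $z-\ell e$ to $z+\ell e$. The cubes $B+\ell e$ are disjoint. The instance is therefore balanced at a scale $r$ depending only on $P$, and all trips have length $d=2\ell$.

Consider a plan of makespan $d+\Delta$. Suppose the agent associated with $(z,e)$ is at $z+\zeta$ at time $\ell$. Then
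$$\|\zeta+\ell e\|_1\le\ell\qquad\text{and}\qquad\|\zeta-\ell e\|_1\le\ell+\Delta.$$
The first inequality gives $\zeta\cdot e\le0$, and the second then gives $\|\zeta\|_1\le\Delta$.

All $2k\rho'\ell^k$ agents thus lie in a cube of side $\ell+2\Delta$ at the same time. Hence
$$\Delta\ge\frac{(2k\rho')^{1/k}-1}{2}\,\ell.$$
Taking $P=\mathbb Z^k$ gives $n=2k\ell^k$ and $\Delta=\Omega(n^{1/k})$. ∎

Next we show that, unless P = NP, no amount of separation removes the additive error. The reduction uses variable, checker and clause agents, as does that of Demaine et al. (2019). It dispenses with their groups of auxiliary agents, which allows arbitrary separation.

**Theorem 5.1 (Hardness for Separated MAPF).** *For every fixed $L$, it is NP-hard to decide whether an $L$-separated instance on a 2D grid has a plan of makespan $d$, even when all $d_i=d$.*

*Proof.* We reduce from Monotone 3-SAT (Gold, 1978). Each clause has at most three distinct literals, all positive or all negative. Number the variables $1,\dots,N$ and the clauses $1,\dots,M$, with the negative clauses first.

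Use the coordinates $(u,v)=(x+y,x-y)$. Steps east, south, north and west change them by $(1,1)$, $(-1,1)$, $(1,-1)$ and $(-1,-1)$. Let $B=2L+20$ and $H_c=B(M+cN)$. For a positive clause, put $V_c=-Bc$ and $o_c=1$. For a negative clause, put $V_c=B(N+c)$ and $o_c=0$.

Every agent has distance $d$, so a plan of makespan $d$ moves it along a shortest path without waiting. There are three kinds of agents.

- *Variable $j$* must make one step south and $d-1$ steps east. At time $t$, after $\lambda\in\{0,1\}$ south steps, it is at $(-Bj+t-2\lambda,\;Bj+t)$.
- *Clause $c$*, with $h_c$ literals, must make $h_c-1$ steps east and all other steps south. After $\mu$ east steps, it is at $(H_c-V_c-t+2\mu,\;V_c+t)$.
- *Checker $(j,c)$*, for each occurrence of $j$ in $c$, must make one step west and $d-1$ steps north. After $\nu\in\{0,1\}$ west steps, it is at $(U'+t-2\nu,\;V'-t)$.

To place the checker, let $i\in\{0,\dots,h_c-1\}$ be the number of variables of $c$ smaller than $j$. Set
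$$U'=-Bj+2-4o_c,\qquad V'=H_c+2(i+o_c)-U'.$$

Then $V'-B(M+cN+j)$ lies in $[-2,8]$. Hence the initial $v$-coordinates of all agents differ pairwise by at least $B-10$, and those of the checkers are the largest. Let $d$ be twice the range of these coordinates. Both the starts and the goals are then $L$-separated in a grid of polynomial size.

All initial coordinates are even, so agents are never adjacent and cannot swap. Two agents have equal $v$-coordinates only when a checker *meets* a variable or clause agent. Each such pair meets exactly once, at a time in $[2,d-2]$.

Compare the $u$-coordinates at these times. Checker $(j,c)$ can collide only with variable $j$ or clause $c$. Call the checker *off* when $\nu=o_c$ and *on* otherwise. The collision conditions are:

1. It collides with the variable exactly when it is on and $\lambda=o_c$.
2. It collides with the clause exactly when $\mu+\nu=i+o_c$.

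Suppose the formula is satisfiable. Every agent can hold its counter $\lambda$, $\mu$ or $\nu$ at any chosen value throughout $[2,d-2]$. Take $\lambda=0$ for true variables and $\lambda=1$ for false ones. In each clause, pick a true literal, with index $i$, and take $\mu=i$. Set its checker on and the other checkers of the clause off. Neither collision condition occurs.

Conversely, suppose there is a plan of makespan $d$. A clause meets its checkers in the order $i=0,\dots,h_c-1$. If all were off at these meetings, condition 2 would give $\mu\ne i$ at meeting $i$. Since $\mu$ never decreases, induction would give $\mu\ge h_c$, which is impossible. So each clause has a checker that is on when they meet. Select one such checker per clause.

For a positive clause, the selected checker has $\nu=0$ when it meets the clause. It met its variable earlier, because $V_c<Bj$. It was therefore on at that time too, and condition 1 forces $\lambda=0$.

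For a negative clause, the selected checker has $\nu=1$ when it meets the clause, and it meets its variable later. Condition 1 then forces $\lambda=1$.

A variable meets its negative checkers before its positive ones, and $\lambda$ never decreases. Hence no variable has selected checkers of both signs. The selected literals are consistent and satisfy every clause. ∎

## 6. Conclusion and Discussion

At low local density, sharing a large grid costs only a constant number of extra steps, however the starts are paired with the goals. In 2D this holds for every density below $1/8$, which answers the question of Guo and Yu (2024) about density $1/9$. For sufficiently separated agents it holds on every unbounded periodic map of rank at least two. Density above $1/4$ can force a linear delay in 2D, and exact optimality remains NP-hard at any fixed separation.

**Limitations.** For trips of arbitrary lengths, we have not determined the 2D density threshold. We have shown only that it lies between $1/8$ and $1/4$. Except in Theorem 2.1, the additive constants and the minimum grid sizes are large, and we report no experiments. Theorem 4.1 concerns unbounded maps, and we transferred it to bounded ones only for obstacle-free grids.

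**Closing the density gap.** The factor $2$ in Lemma 3.1 is the only reason that Theorem 3.1 stops at $1/8$. The routes there use one row and one column of blocks. Routes that also choose an intermediate row or column might approach $1/4$.

**Smaller constants.** Theorems 2.1 and 5.1 place the best polynomial-time additive error for well-separated 2D instances between $1$ and $16$, assuming P ≠ NP. It would be useful to determine it, and to obtain a comparably small constant at density $1/9$.
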